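\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}\,}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Arbitrary Switching in Vertex-Transitive Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a gossip network become stale by switching among topologies that are all fresh? We answer this question for $n$ nodes and vertex-transitive topologies with arbitrary link rates. If the switching does not react to the transmissions, then the expected version age of every node is at most $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$ times the largest static age. The number of topologies and the switching times are unrestricted, the switching need not be Markovian, and the topologies need not share any symmetry. The bound is nearly sharp: when $n$ is a large power of two, switching among copies of one vertex-transitive topology can raise the age of every node by a factor $\exp(\Omega(\sqrt{\log n}))$. Both assumptions are needed. The loss can be polynomial in $n$ if the topologies are not vertex-transitive, or if the switching reacts to the transmissions.
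\end{abstract}

\section{Introduction}\label{sec:intro}
Drone formations, vehicle fleets and mobile sensor fields exchange time-sensitive data over links that keep changing. Such systems are usually designed one configuration at a time, so that each configuration would keep its nodes up to date if it were held fixed. This is sound only if a network that moves among good configurations is itself good.

Freshness is measured by the age of information \cite{kaul} or, for gossip, by the version age \cite{yates}, which counts the source versions that a node has missed. Much is known for static networks. The version age is $\Theta(\log n)$ in the fully-connected network \cite{yates}, $\Theta(\sqrt n)$ in the ring \cite{buyukates}, and $\Theta(n^{1/(d+1)})$ in the $d$-dimensional torus \cite{mm}. The last result comes from an exact representation of the age by first passage percolation. See \cite{survey} for a survey.

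Srivastava, Maranzatto and Ulukus \cite{varying,dynamic} studied networks whose topology follows a continuous time Markov chain (CTMC) with a constant number $K$ of states. For two topologies with static ages $f_1\ll f_2$, \cite{dynamic} bounds the age by $O(f_1)$ when the holding times are $O(f_1)$, and observes that $O(f_2)$ is an upper bound for all holding times. It also shows how a lack of vertex-transitivity complicates the analysis. The upper bounds in these papers keep one topology and discard the time spent in the others. With $K$ equally likely topologies this costs a factor $K$. Mobile networks are far from this regime: nodes that trade positions in a fixed formation, as in \cite{mobility}, generate up to $n!$ topologies.

Bounds that do not involve $K$ are known for rumor spreading, in terms of the conductance of the successive graphs \cite{gss,pm} or under density and independence conditions on the edges \cite{cst}. For vertex-transitive graphs of bounded degree with equal rates, cut bounds lose only a logarithmic factor, by the isoperimetric inequalities of \cite{bs,csc}. For large degrees or unequal rates they can miss the static age by a power of $n$. For reversible random walks with a common stationary law, Shimizu and Shiraga \cite{ss} bound the dynamic hitting time by a constant times the worst static one, when the walks are lazy. We seek such a comparison for gossip.

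We make three contributions. First, exogenous switching among any number of vertex-transitive topologies raises the age by at most a factor $\exp(O(\sqrt{\log n\log\log n}))$ (Theorem~\ref{thm:upper}). In particular, it never raises the exponent of $n$ in the age. Second, a factor $\exp(\Omega(\sqrt{\log n}))$ does occur when $n$ is a power of two (Theorem~\ref{thm:lower}). For these $n$, the worst-case price of such switching is therefore
\begin{align}
\exp\big((\log n)^{1/2+o(1)}\big),
\end{align}
which is larger than every power of $\log n$. A factor $\sqrt{\log\log n}$ remains between the exponents of our two bounds. Third, the price becomes polynomial if either vertex-transitivity or exogeneity is dropped (Theorem~\ref{thm:needed}).

The last result shows that Theorem~\ref{thm:upper} cannot follow from a lower bound on the rate across the current cut, since such a bound would also apply to switching with feedback. Instead, we show that one transmission over a weak link produces a whole cluster of newly informed nodes, however the topology changes afterwards. Local spreading followed by weak links is also the idea behind weak conductance in static graphs \cite{chs}, and the scale $\exp(\sqrt{\log n})$ appears at a critical point of long-range first passage percolation \cite{cd}.

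\section{System Model and the Version Age Metric}\label{sec:model}
We use the model of \cite{dynamic}, with time scaled so that the gossip rate is $\lambda=1$. The source creates versions at Poisson rate $\lambda_e$ and transmits to each node of $\N=\{1,\ldots,n\}$ at rate $1/n$. A \emph{topology} is a nonnegative $n\times n$ matrix $w$ with row sums at most $1$. In it, $x$ transmits to $y$ at Poisson rate $w(x,y)$. Diagonal entries have no effect. Nodes keep the newest version they have seen, and all are up to date at time $0$.

A topology is \emph{vertex-transitive}, or simply \emph{transitive}, if the permutations $g$ satisfying $w(gx,gy)=w(x,y)$ for all $x,y$ act transitively on $\N$. Examples include rings, generalized rings, tori, hypercubes and all weighted Cayley graphs. Links may be directed.

A \emph{schedule} is a deterministic map $t\mapsto w_t$ with finitely many changes in each bounded interval. A random schedule is \emph{exogenous} if, conditionally on the whole schedule, the above processes are independent Poisson processes with the stated rates. The CTMC of \cite{dynamic} is an example. Bounds for all schedules extend to exogenous ones by conditioning.

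A \emph{path} is a sequence of gossip transmissions at increasing times, each sent by the recipient of the previous one. Let $t-\Delta_x(t)$ be the time of the last source transmission that reaches $x$ by time $t$, directly or along a path, or $0$ if there is none. The version age $X_x(t)$ is the number of versions created since then. Thus $\E[X_x(t)]=\lambda_e\E[\Delta_x(t)]$, and we work with $\Delta_x$. For a static topology, define the \emph{static age}
\begin{align}
f(w)=\max_x\lim_{t\to\infty}\E[\Delta_x(t)]\in[1,n].
\end{align}
If $w$ is transitive, the limit is the same for every node.

Let $R_t(A)$ consist of $A$ and all nodes reached from $A$ by paths in $[0,t]$. We reverse time as in \cite{mm}. Conditioning on the gossip transmissions gives, for $0\le s<t$,
\begin{align}\label{eq:dual}
\Pb[\Delta_x(t)>s]=\E\exp\Big(-\frac1n\int_0^s|\widetilde R_u(x)|\,du\Big),
\end{align}
where $\widetilde R$ refers to the reversed schedule $u\mapsto w_{t-u}^{\top}$.

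For a static transitive topology, let $V_w(t)=\E|R_t(x)|$. This function is continuous and nondecreasing, and $1\le V_w(t)\le e^t$. Counting ordered pairs joined by a path shows that $V_{w^\top}=V_w$. By \eqref{eq:dual}, the limiting age is at most $s$ with probability at most $sV_w(s)/n$. Markov's inequality now gives
\begin{align}\label{eq:vol}
V_w(2f(w))\ge \frac{n}{4f(w)}.
\end{align}

We bound static ages using \cite[Theorem~2]{mm}: the limiting law of $\Delta_x$ is that of the first passage time from the source to $x$, where the links have independent exponential lengths with the given rates. Hence $f(w)$ is at most $1$ plus the largest mean passage time between two nodes. In a clique where each node spreads a rate of at least $1/2$ evenly, mean passage times are $O(\log n)$ \cite{janson}. Next, consider a sequence of $k+1$ disjoint blocks with internal mean passage times at most $\theta$, and with total rate at least $1$ from each block to the next. Using the shortest link between consecutive blocks, the mean passage time from any node of the first block to any node of the last is at most
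\begin{align}\label{eq:blocks}
(k+1)\theta+k.
\end{align}

Our running example is the \emph{clustered network}. It has $n=4^d$ nodes in $\sqrt n$ cliques of size $\sqrt n$, placed at the vertices of the hypercube $\{0,1\}^d$. Each node spreads rate $1/2$ over its own clique, and transmits at rate $1/n$ to each node of each adjacent clique. This topology is transitive and has static age $O(\log^2n)$ by \eqref{eq:blocks}. Its conductance, however, is $O(\log n/\sqrt n)$.

Throughout, $\ell=\log n$ is the natural logarithm, and $c,C$ are positive absolute constants that may change between lines. We write $Q(A,B)=\sum_{x\in A,y\in B}Q(x,y)$ and $\partial_QA=Q(A,A^c)$. Matrix inequalities are entrywise. When we bound the expected number of chains of transmissions, the bounds for successive steps multiply. This follows from the multivariate Mecke formula \cite{lp} and independence over disjoint time intervals.

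\section{Arbitrary Switching}\label{sec:upper}
The upper bound rests on four lemmas, which are proved in the Appendix. In all of them $n$ exceeds a sufficiently large absolute constant.

The first lemma concerns one static topology. A cluster that grows for time $\sigma$ makes up to about $\sigma V_w(\sigma)$ transmissions. The lemma finds a scale $\sigma$ at which links boosted by this factor have large cuts.

\begin{lemma}\label{lem:static}
Let $w$ be transitive, $M\ge1$, $t\le4n$ and $V_w(t)>6M$. Let $B_1,B_2,\ldots$ be disjoint sets of size at most $M$. Then there are $\sigma\in[1/2,t]$ and a doubly stochastic matrix $Q\le2\sigma V_w(\sigma)w$ such that
\begin{align}
\sum_l\partial_QB_l\ge\frac{c\,\sigma}{t\ell^2}\sum_l|B_l|.
\end{align}
Here and in the Appendix, the diagonal of each transitive topology is padded so that its row sums equal $1$.
\end{lemma}

We next show that a dynamic network can realize this boost. Set
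\begin{align}
&\epsilon=\ell^{-3},\qquad \Gamma=40/\epsilon^2,\qquad L=\big\lceil e^{\sqrt{\ell\log\ell}}\big\rceil,\\
&m_j=L^j,\qquad \kappa_j=2\Gamma L\,\ell^{10j}.
\end{align}
For $j\ge1$, let $t_j(w)$ be the first time at which $V_w$ reaches $\Gamma m_j$, or $\infty$ if it never does. Let $t_0(w)=0$. A bar denotes rounding up to a power of two, with $\bar0=0$.

Fix $J\ge0$ and powers of two $\bar t_1\le\cdots\le\bar t_J\le4n$. Let $\mathcal W$ be the class of transitive topologies for which $t_j(w)$ rounds up to $\bar t_j$ for every $j\le J$. This class is closed under transposition. We assume it is nonempty, so $m_J\le n$ and $J\le\sqrt{\ell/\log\ell}$. Put $T_j=\kappa_j\bar t_j$, with $T_0=0$.

Consider a set $S$ of informed nodes and a set $A$ of additional \emph{seeds}. Define
\begin{align}
F_t(A)&=|R_t(S\cup A)|-|S|,\\
Y_j(A)&=\{y\notin S:F_{T_j}(A\cup\{y\})-F_{T_j}(A)<m_j\}.
\end{align}
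Thus $Y_j(A)$ consists of the nodes at which one more seed would be wasted. The following property says that there can be many such nodes only if the informed set grows anyway.

\begin{definition}
Property $(\mathsf P_j)$ holds if the following is true for every schedule in $\mathcal W$, every $S\subseteq\N$ and every integer $k\ge0$. With probability at least $1-jn^{-(k+1)}$, simultaneously for all $A\subseteq\N$,
\begin{align}\label{eq:P}
|Y_j(A)|\le(1+1/\ell)^j\big(F_{T_j}(A)+\epsilon m_j(|A|+k)\big).
\end{align}
\end{definition}

Note that $(1+1/\ell)^j\le2$ for $j\le J$. Lemma~\ref{lem:seed} shows that under $(\mathsf P_i)$, sparse random seeds are worth order $m_i$ nodes each. Lemma~\ref{lem:growth} then converts boosted cuts into growth.

\begin{lemma}\label{lem:seed}
Assume $(\mathsf P_i)$, and fix $S$ and a schedule in $\mathcal W$. Let $\mu:S^c\to[0,1/m_i]$ have total mass $\theta$. Let $A$ be the support of a Poisson process with intensity $\mu$, independent of the transmissions. Then $\E\exp(-F_{T_i}(A)/m_i)\le e^{-\theta/48}$.
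\end{lemma}

For $\tau>0$, define the boosted cut rate
\begin{align}
b_t^{i,\tau}(U)=\frac1\tau\max_Q\partial_QU,
\end{align}
where the maximum is over matrices $0\le Q\le m_i\tau w_t$ with all row and column sums at most $1$.

\begin{lemma}\label{lem:growth}
Assume $(\mathsf P_i)$. Fix a schedule in $\mathcal W$ and a set $U_0$, and let $U_t=R_t(U_0)$. Let $\tau>0$, $\tau\ge T_i$, $H\ge4\tau$ and $s,\xi\ge0$. With probability at least $1-e^{-\xi}$,
\begin{align}
\int_s^{s+H/2}\!b_t^{i,\tau}(U_t)\,dt\le97\big(|U_{s+H}|-|U_s|+m_i\xi\big).
\end{align}
\end{lemma}

The last lemma is the main step. It combines the other three in an induction over scales.

\begin{lemma}\label{lem:induction}
Property $(\mathsf P_j)$ holds for every $0\le j\le J$.
\end{lemma}

To state the theorem, let $\gamma(w)=1/f(w)$ if $w$ is transitive, and $\gamma(w)=0$ otherwise.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for $n\ge3$ and $\kappa=\exp(C\sqrt{\log n\log\log n})$. For every schedule, every node $x$ and all $0\le s<t$,
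\begin{align}\label{eq:main}
\Pb[\Delta_x(t)>s]\le2\exp\Big(-\frac1\kappa\int_{t-s}^t\gamma(w_u)\,du\Big).
\end{align}
In particular, under any exogenous switching among transitive topologies of static age at most $f$, we have $\E[X_x(t)]\le2\lambda_e\kappa f$ for all $x$ and $t$.
\end{theorem}

For the running example, suppose that the nodes are reassigned to the cliques by an arbitrary exogenous process. Theorem~\ref{thm:upper} gives age $n^{o(1)}$ at every node, whereas a bound through conductance gives only $n^{1/2+o(1)}$.

\begin{Proof}
Direct transmissions from the source give $\Pb[\Delta_x(t)>s]\le e^{-s/n}$, and $\gamma\le1$. We may therefore assume that $n$ is large.

For transitive $w$, let $J$ be the largest index with $t_J(w)\le2f(w)$. Call $(\bar t_1,\ldots,\bar t_J,\bar f)$ the \emph{profile} of $w$. Its entries are powers of two in $[1,4n]$, and $J\le\sqrt{\ell/\log\ell}$. Hence the number $N$ of profiles, and also $\kappa_J$, is at most $\exp(C\sqrt{\ell\log\ell})$.

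First suppose that all topologies have the same profile. Apply $(\mathsf P_J)$ to the reversed schedule, with $S=A=\emptyset$ and $k=0$. The right side of \eqref{eq:P} is zero. Thus $|\widetilde R_{T_J}(x)|\ge m_J$ with probability at least $1/2$. By \eqref{eq:vol} and the maximality of $J$, we have $n/m_J\le4\Gamma L\bar f$. Consequently,
\begin{align}
T_J+n/m_J\le D:=4\kappa_J\bar f.
\end{align}
By \eqref{eq:dual}, in any interval of length $D$, some packet leaves the source and reaches $x$ with probability at least $(1-e^{-1})/2>0.3$.

Now take any schedule, and let $I$ be the integral in \eqref{eq:main}. Some profile contributes at least $I/N$ to it. Since $\gamma\le2/\bar f$ on that profile, it is used for a total time $u\ge I\bar f/(2N)$. Delete all other times and their transmissions, and concatenate what remains. Every path in the shortened schedule is a path in the original one. The shortened schedule contains $\lfloor u/D\rfloor$ independent intervals of length $D$, so
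\begin{align}
\Pb[\Delta_x(t)>s]\le0.7^{\lfloor u/D\rfloor}\le2\exp\Big(-\frac{I}{24N\kappa_J}\Big).
\end{align}
This proves \eqref{eq:main}. Integration over $s$ gives the last statement.
\end{Proof}

Moving nodes among the positions of a network $w$ only relabels $w$. This gives a bound for every exogenous mobility pattern, including the position exchanges of \cite{mobility} when the source rates are uniform.

\begin{corollary}
Suppose that $n$ nodes occupy the $n$ positions of a transitive topology $w$ and are permuted by an exogenous process. Then $\E[X_x(t)]\le2\lambda_e\kappa f(w)$ for all $x$ and $t$.
\end{corollary}

We also obtain a version of the fast switching bound of \cite{dynamic} in which no single fresh topology needs to be visited often. For an irreducible CTMC with generator $\mathbf q$ and stationary law $\pi$, let the \emph{relaxation time} $h$ be the least constant such that $\mathrm{Var}_\pi(g)\le h\langle g,-\mathbf qg\rangle_\pi$ for all $g$. For two states, $h=1/(q_{12}+q_{21})$.

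\begin{corollary}
Let the topology follow a stationary, irreducible, exogenous CTMC with any finite number of states. Suppose that the states in a set $\mathcal G$ with $\pi(\mathcal G)=\alpha>0$ carry transitive topologies of static age at most $f$. The other topologies are arbitrary. Then
\begin{align}
\E[X_x(t)]\le\lambda_e(6h+4\kappa f)/\alpha.
\end{align}
\end{corollary}

\begin{Proof}
For every $g$, we have $\alpha\pi(g)^2\le2\pi(g^2\mathbf 1_{\mathcal G})+2\mathrm{Var}_\pi(g)$. With $\mathbf a=-\mathbf q+\mathbf 1_{\mathcal G}/(\kappa f)$, it follows that
\begin{align}
\alpha\pi(g^2)&\le3\mathrm{Var}_\pi(g)+2\pi(g^2\mathbf 1_{\mathcal G})\notag\\
&\le(3h+2\kappa f)\langle g,\mathbf ag\rangle_\pi.
\end{align}
Thus $e^{-s\mathbf a}$ has norm at most $e^{-s\alpha/(3h+2\kappa f)}$ on $L^2(\pi)$. By the Feynman--Kac formula, the mean of the right side of \eqref{eq:main} is $2\langle1,e^{-s\mathbf a}1\rangle_\pi$. Now integrate over $s$.
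\end{Proof}

\section{The Price of Switching}\label{sec:lower}
The factor $\kappa$ cannot be replaced by a constant, or by any power of $\log n$.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for every sufficiently large power of two $n$, there are a transitive topology $w=w^\top$ and a periodic schedule of relabelings of $w$ with
\begin{align}\label{eq:lower}
\E[\Delta_x(t)]\ge e^{c\sqrt{\log n}}f(w)
\end{align}
for all nodes $x$ and all $t\ge n$. The same holds for a stationary finite CTMC whose states carry relabelings of $w$.
\end{theorem}

The construction uses the following observation. If the coordinates of a vector are split into $b$ parts, then $b$ steps that each rewrite one part can rewrite the whole vector. If every step uses a new, independent partition, then $2b+1$ steps still leave a constant fraction of the coordinates untouched. We repeat this loss on $\Theta(\sqrt{\log n})$ nested levels. The resulting constant $c$ is very small.

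\begin{Proof}
\emph{The topologies.} Let $b=400$ and $\Omega=\{1,\ldots,b\}^{\{0,\ldots,2b\}}$. For $0\le a\le2b$, let $\mathcal P_a$ partition $\Omega$ into $b$ parts according to entry $a$. For an integer $J$, let
\begin{align}
\mathcal H=(\mathbb Z_2^J)^\Omega,\qquad D=2^{J|\Omega|/b},
\end{align}
so that $|\mathcal H|=D^b$. Choose the largest $J$ with $D^{13+bJ}\le n$. Then $J=\Theta(\sqrt{\log n})$. Identify $\N$ with $\N_0\times\mathcal H^J$, where $\N_0$ is an abelian group of order at least $D^{13}$. A \emph{$j$-block} is a maximal set of nodes that agree in the factors $j+1,\ldots,J$. It has $n_j=|\N_0|D^{bj}$ nodes.

A topology is specified by indices $a_1,\ldots,a_J$. For $j\ge1$ and each part $E$ of $\mathcal P_{a_j}$, a node $x$ has a \emph{level-$j$ link} of rate $n_{j-1}^{-2}$ to each node of its $j$-block whose $j$th factor agrees with that of $x$ outside $E$. These links have total rate $bD/n_{j-1}$ per node. The sum over $j$ is at most $1/2$. The remaining rate is spread evenly over the $0$-block of $x$ and forms level $0$.

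Each topology is symmetric and translation invariant, hence transitive. Permuting $\Omega$ within each factor shows that they are all relabelings of one topology $w$.

\emph{The static age.} Let $p_j$ be the largest mean passage time inside a $j$-block using levels at most $j$. Then $p_0=O(\log n)$. Any two $(j-1)$-blocks of a $j$-block are joined in at most $b$ steps, each changing one part and having total rate at least $1$. By \eqref{eq:blocks}, $p_j+1\le(b+1)(p_{j-1}+1)$. Therefore,
\begin{align}\label{eq:staticlower}
f(w)\le C(b+1)^J\log n.
\end{align}

\emph{The schedule.} Let $\theta_j=(2b)^j$, and note that $b\theta_J\le D$. Set
\begin{align}
a_j(t)=\lfloor t/\theta_{j-1}\rfloor\bmod(2b+1).
\end{align}
A window of length $\theta_j$ splits into at most $2b+1$ \emph{phases} of length at most $\theta_{j-1}$, on which $a_j$ takes distinct constant values. The reversed schedule has the same property, and we use no other.

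We claim that in any window of length $\theta_j$, the expected number of nodes reached from a given node using levels at most $j$ is at most $D^{-12}n_j$. For $j=0$ this number is at most $e\le D^{-12}n_0$.

Assume the claim for $j-1$. Call the level-$j$ transmissions of a path \emph{hops}. Call a hop \emph{extra} if the previous hop lies in the same phase. Between hops, a path stays in one $(j-1)$-block. From any node and time, the expected number of choices for the next hop is thus at most $bD\theta_j\le D^2$. By the induction hypothesis, the expected number of choices in the current phase is at most $D^{-12}D^2$.

A path with at least $b/2$ extra hops begins with a segment that has exactly $b/2$ extra hops and at most $2b+1$ other hops. There are boundedly many orders of the two kinds of hops. Hence such a path exists with probability at most
\begin{align}
C\,D^{2(2b+1)}D^{-5b}=C\,D^{2-b}.
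\end{align}

Any other path uses at most $1+e_a$ parts of $\mathcal P_a$, where $e_a\ge0$ and $\sum_ae_a\le b/2-1$. The partitions depend on different entries of $\Omega$. The fraction of $\Omega$ outside all the parts used is therefore at least
\begin{align}
\prod_{a=0}^{2b}\Big(1-\frac{1+e_a}{b}\Big)\ge\frac12\Big(1-\frac1b\Big)^{2b+1}\ge\frac1{16}.
\end{align}
The path does not change these coordinates of factor $j$. For a given choice of parts, its endpoint lies in a set of at most $D^{-b/16}n_j=D^{-25}n_j$ nodes. The number of choices of parts is bounded. Thus the expected number of nodes reached is at most $C(D^{2-b}+D^{-25})n_j\le D^{-12}n_j$ for large $n$. This proves the claim.

By \eqref{eq:dual}, $\Pb[\Delta_x(t)\le\theta_J]\le\theta_JD^{-12}\le1/4$ for $t\ge n$. Hence $\E[\Delta_x(t)]\ge(2b)^J/2$. Comparison with \eqref{eq:staticlower} gives \eqref{eq:lower}.

\emph{The CTMC.} The schedule has integer period $\Pi=(2b+1)\theta_{J-1}$. Take the chain on $\mathbb Z_{N\Pi}$ that moves from $u$ to $u+1$ at rate $N$, and let state $u$ carry $w_{u/N}$. Fix $n$ and let $N\to\infty$. On a window of length $\theta_J$, this random schedule differs from a shift of the periodic one on a set of times whose expected measure tends to zero. For large $N$, the transmissions can therefore be coupled to agree with probability at least $3/4$. Then $\Pb[\Delta_x(t)\le\theta_J]\le1/2$, which gives the same bound.
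\end{Proof}

\section{Non-Transitive Topologies and Feedback}\label{sec:needed}
We finally show that neither assumption of Theorem~\ref{thm:upper} can be removed. It is observed in \cite{dynamic} that a few stale nodes can dominate the average age. In item 1) below, no topology has a stale node, and yet switching makes almost every node stale.

\begin{theorem}\label{thm:needed}
Each of the following holds for infinitely many $n$.
\begin{enumerate}
\item There is a stationary exogenous CTMC with unit mean holding times, on $O(n^{1/3})$ symmetric topologies of static age $O(\log n)$, under which all but $o(n)$ nodes have $\E[\Delta_x(t)]=\Omega(n^{1/3})$ for $t\ge n$.
\item A controller that observes past transmissions can switch among relabelings of a transitive topology of static age $O(\log^2n)$ so that $\frac1n\sum_x\E[\Delta_x(t)]=\Omega(\sqrt n/\log n)$ for $t\ge n$.
\end{enumerate}
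\end{theorem}

\begin{Proof}
For item 1), take $r$ communities. Each has a \emph{core} of $r^2$ nodes and a \emph{queue} of nodes numbered $1,\ldots,r$. Thus $n=r^3+r^2$. Let $g=\lceil10\log n\rceil$. The chain cycles through the states $u=1,\ldots,r-g$ at rate $1$. In state $u$, each core forms a clique with the nodes $1,\ldots,u$ of its queue. The nodes $u+g,\ldots,r$ of all queues form one further clique, the \emph{hub}. Each clique member spreads rate $1/2$ evenly over its clique. In each queue, consecutive nodes among $u,\ldots,u+g$ are linked at rate $1/3$ in both directions.

Any two nodes are joined through at most three cliques and $2g$ queue links. Hence every static age is $O(\log n)$.

Consider the window $[t-r/20,t]$. For large $r$, the chain wraps around in it with probability at most $0.1$. Track the nodes reached from one core since the start of the window, until the chain wraps around. Let $d$ be the positive part of the largest queue index reached minus the current state $u$, with $d=0$ if no queue node has been reached. While $d<g$, no hub node has been reached. During this time $d$ increases by one at rate at most $1/3$, and decreases by one at rate $1$ when it is positive. Comparison with the stationary birth and death chain shows that $d$ reaches $g$ with probability at most $(1+r)3^{-g}$.

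With probability $0.9-o(1)$, therefore, no path in the window joins two different cores. On this event, a core node can have age at most $r/20$ only if the source has contacted its own core or some queue during the window. Such a contact has probability at most $(r/20)\,2r^2/n\le0.1$. This proves item 1).

For item 2), use the clustered network. After each transmission, the controller sorts the nodes by $\Delta_x$ and fills the cliques in that order. Fix $t_0$, and let $U$ be the set of nodes reached by source transmissions made after $t_0$. At all times, $U$ is a union of whole cliques and at most one partial clique. It therefore grows at rate at most $1+\sqrt n/2+d\sqrt n\le2d\sqrt n$, where now $n=4^d$. At time $t_0+\sqrt n/(4d)$ its expected size is at most $n/2$. The expected average age at that time is at least $\sqrt n/(8d)$.
\end{Proof}

\appendix

\begin{Proof}[Proof of Lemma~\ref{lem:static}]
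Write $V=V_w$ and $Z=\sum_l|B_l|$. Note that $t>1$, since $V(t)>6$. If $Z=0$, take $\sigma=1/2$ and $Q=w$. Otherwise, we average over symmetries as in \cite{bs,csc}. Let $g$ be a uniform automorphism of $w$, and define the \emph{length}
\begin{align}
\rho(x,y)=\frac nZ\sum_l\Pb[gx\in B_l,\ gy\notin B_l].
\end{align}
It is invariant under automorphisms and satisfies the triangle inequality. Moreover, $1-\rho(x,y)=\frac nZ\sum_l\Pb[gx,gy\in B_l]$ is nonnegative, and its sum over $y$ is $\sum_l|B_l|^2/Z\le M$. Hence
\begin{align}\label{eq:ball}
|\{y:\rho(x,y)\le1/2\}|\le2M.
\end{align}

Let $w^{(i)}$ be the part of $w$ formed by its longest links, with row sums $2^{-i}$. That is, we keep the entries with length above a threshold, delete those below it, and scale those at the threshold by a common factor. The matrices $w=w^{(0)}\ge w^{(1)}\ge\cdots$ are invariant, so $Q_i=2^iw^{(i)}$ is doubly stochastic. Let $d_i=\sum_yQ_i(x,y)\rho(x,y)$, which does not depend on $x$. Averaging over $g$ gives
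\begin{align}
\sum_l\partial_{Q_i}B_l=Zd_i.
\end{align}

Let $I$ be the least integer with $2^I>tV(t)$, so that $1\le I\le C\ell$. For $1\le i\le I$, define $\sigma_i\in[1/2,t]$ by $\sigma_iV(\sigma_i)=2^{i-1}$. Then $Q_i\le2\sigma_iV(\sigma_i)w$. It suffices to rule out that
\begin{align}\label{eq:short}
d_i<\frac{c\,\sigma_i}{t\ell^2}\quad\text{for all }1\le i\le I.
\end{align}

Split the transmissions into independent families. Those of \emph{type $i$}, for $1\le i\le I$, have rates $w^{(i-1)}-w^{(i)}$. The \emph{rare} ones have rates $w^{(I)}$. Type-$i$ transmissions have length at most $d_i$ and total rate $2^{-i}$ per node.

In a window of length $\sigma_i$, the expected number of sequences of $k$ type-$i$ transmissions that lie on a common path is at most
\begin{align}
n\big(2^{-i}\sigma_iV(\sigma_i)\big)^k=n2^{-k}.
\end{align}
Take $k=\lceil6\ell\rceil$, and for each $i$ cover $[0,t]$ by at most $2t/\sigma_i\le16n$ such windows. With probability at least $1-1/n$, none of the windows contains such a sequence. On this event, every path in $[0,t]$ without rare transmissions has total length at most $k\sum_i2td_i/\sigma_i$. Under \eqref{eq:short} with $c$ small, this is at most $1/2$.

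By \eqref{eq:ball}, the expected number of nodes reached from any node in time $t$ without rare transmissions is then at most $2M+1\le3M$. Cutting each path at its rare transmissions gives
\begin{align}
V(t)\le\sum_{r\ge0}(2^{-I}t)^r(3M)^{r+1}\le6M,
\end{align}
because $2^{-I}t\cdot3M<3M/V(t)<1/2$. This is a contradiction.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:seed}]
Write $m=m_i$, $F=F_{T_i}$ and $a=e^{-\theta/24}$. Apply $(\mathsf P_i)$ with $k=\lfloor\theta/12\rfloor$. Its event fails with probability $q\le e^{-2(k+1)}\le a/2$. Condition on transmissions for which it holds.

Let the Poisson seeds arrive at rate $\mu$ over an auxiliary time interval $[0,1]$. Accept a seed if it lies outside $Y_i(A_s)$, where $A_s$ is the set accepted so far. Each accepted seed raises $F$ by at least $m$, so $m|A_s|\le F(A_s)$. Let $\zeta$ be the first time at which $F(A_s)\ge m\theta/12$, or $1$ if there is none.

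Before $\zeta$, \eqref{eq:P} gives $|Y_i(A_s)|\le m\theta/2$. Since $\mu\le1/m$, seeds are accepted at rate at least $\theta/2$. As $(1-e^{-1/2})/2>1/24$, the process
\begin{align}
Z_s=\exp\Big(-\frac{F(A_s)}{2m}+\frac{\theta s}{24}\Big),
\end{align}
stopped at $\zeta$, is a supermartingale with $Z_0\le1$. For either way of stopping, $e^{-F(A)/m}\le aZ_\zeta$. The conditional mean of $e^{-F(A)/m}$ is thus at most $a$. The unconditional mean is at most $a+q(1-a)\le a(3-a)/2\le\sqrt a$.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:growth}]
Write $m=m_i$ and $b_t=b_t^{i,\tau}$. Let $I_r=(s+r\tau,s+(r+1)\tau]$, $W_r=U_{s+r\tau}$ and $\beta_r=\int_{I_r}b_t(W_r)\,dt$. Sums below are over $0\le r<\lceil H/(2\tau)\rceil$. For these $r$, we have $(r+2)\tau\le H$.

Condition on the transmissions up to time $s+r\tau$. For $z\notin W_r$, set
\begin{align}
\mu(z)=\min\Big\{\frac1m,\int_{I_r}w_t(W_r,z)\,dt\Big\}.
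\end{align}
Every admissible $Q$ has $Q(W_r,z)\le\min\{1,m\tau w_t(W_r,z)\}$. Jensen's inequality therefore gives $\beta_r\le m\sum_z\mu(z)$.

The transmissions out of $W_r$ during $I_r$ can be thinned to Poisson seeds of intensity $\mu$. These are independent of the transmissions in $I_{r+1}$. Applying Lemma~\ref{lem:seed} on $I_{r+1}$ with $S=W_r$, we see that
\begin{align}
\exp\Big(\frac{\beta_r/48-|W_{r+2}|+|W_r|}{m}\Big)
\end{align}
has conditional mean at most $1$. The product of these variables over even $r$ has mean at most $1$, and so does the product over odd $r$. Let $G=|U_{s+H}|-|U_s|$. The Cauchy--Schwarz inequality yields
\begin{align}
\E\exp\Big(\frac1m\Big(\frac1{96}\sum_r\beta_r-G\Big)\Big)\le1.
\end{align}
Hence $\sum_r\beta_r\le96(G+m\xi)$ with probability at least $1-e^{-\xi}$.

Finally, for $t\in I_r$ and admissible $Q$, we have $\partial_QU_t\le\partial_QW_r+|W_{r+1}\setminus W_r|$. The integral in the lemma is therefore at most $\sum_r\beta_r+G$.
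\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:induction}]
For $j=0$, we have $Y_0(A)=A\setminus S$ and $F_0(A)=|A\setminus S|$, so $(\mathsf P_0)$ holds. Let $j\ge1$, and assume $(\mathsf P_i)$ for all $i<j$. Fix a schedule in $\mathcal W$, a set $S$ and an integer $k\ge0$. Write
\begin{align}
&m=m_{j-1},\quad M=m_j,\quad T=T_j,\quad\Lambda=\kappa_{j-1}\bar t_j,\notag\\
&H=\ell^9\Lambda,\quad r_*=\lceil\log_2(L/\epsilon)\rceil,\quad s_r=T_{j-1}+rH.
\end{align}
Since $r_*=o(\ell)$, we have $s_{r_*}\le\ell^{10}\Lambda=T$.

\emph{Step 1: Boosted cuts at smaller scales.} Call $(i,\tau)$ \emph{available} if $i<j$, $\tau\ge T_i$, and $\tau/\kappa_{j-1}$ is a power of two in $[1/2,\bar t_j]$. There are at most $\ell^2$ available pairs. Let $b_t$ be the sum of $b_t^{i,\tau}$ over them.

Let $w\in\mathcal W$, and let $B_l$ be disjoint sets of size at most $6M/\epsilon^2$. Since $\Gamma>36/\epsilon^2$, Lemma~\ref{lem:static} applies at time $t_j(w)$ and gives $\sigma$ and $Q$. Choose $i<j$ with $t_i(w)<\sigma\le t_{i+1}(w)$, and let $\tau=\kappa_{j-1}\bar\sigma$. This pair is available. Also, $V_w(\sigma)\le\Gamma Lm_i$ and $\kappa_{j-1}\ge2\Gamma L$. Thus $Q$ is doubly stochastic and satisfies
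\begin{align}\label{eq:cuts}
Q\le m_i\tau w,\qquad\frac1\tau\sum_l\partial_QB_l\ge\frac{c}{\Lambda\ell^2}\sum_l|B_l|.
\end{align}

\emph{Step 2: One event for all seed sets.} Apply Lemma~\ref{lem:growth} for each available pair, each $r<r_*$ and each $A\subseteq\N$, with $U_0=S\cup A$, $s=s_r$ and $\xi=2\ell(|A|+k+1)$. The total failure probability is at most
\begin{align}
\ell^3\sum_{a\ge0}n^an^{-2(a+k+1)}\le n^{-(k+1)}.
\end{align}
Outside this failure event, for all $A$ and $r<r_*$,
\begin{align}\label{eq:allA}
&\int_{s_r}^{s_r+H/2}b_t(R_t(S\cup A))\,dt\notag\\
&\qquad\le C\ell^2\big(F_{s_{r+1}}(A)+m\ell(|A|+k+1)\big).
\end{align}
With probability at least $1-jn^{-(k+1)}$, both \eqref{eq:allA} and the event in $(\mathsf P_{j-1})$ hold. Fix such transmissions. All randomness from now on is auxiliary, and seed sets may depend on the fixed transmissions.

Fix $A$, and let $Y=Y_j(A)$ and $a=|Y|$. To prove \eqref{eq:P}, we may assume that
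\begin{align}\label{eq:assume}
a>F_T(A)+\epsilon M(|A|+k).
\end{align}
By the definition of $Y$, every $B\subseteq Y$ satisfies
\begin{align}\label{eq:sub}
F_T(A\cup B)\le F_T(A)+M|B|.
\end{align}

\emph{Step 3: Making clusters small at all times.} Let $A'$ contain each node of $Y$ independently with probability $\epsilon/M$. For $y\in Y$, set
\begin{align}
C_y=\bigcup_{t\le T}\big(R_t(y)\setminus R_t(S\cup A\cup A')\big).
\end{align}
The set $C_y$ avoids $S$ and has fewer than $M$ nodes outside $R_T(S\cup A)$. For a node $z\in R_T(S\cup A)\setminus S$, order the nodes of $Y$ that reach $z$ by their first arrival times, breaking ties arbitrarily. We can have $z\in C_y$ only if neither $y$ nor any earlier node is in $A'$. The expected number of such $y$ is at most $M/\epsilon$. Hence
\begin{align}
\E\sum_{y\in Y}|C_y|\le Ma+F_T(A)M/\epsilon\le2Ma/\epsilon.
\end{align}
By Markov's inequality, we can fix $A'$ with $|A'|\le3\epsilon a/M$ and $\sum_y|C_y|\le6Ma/\epsilon$. Let
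\begin{align}
A_1=A\cup A',\qquad Y'=\{y\in Y:|C_y|\le6M/\epsilon^2\}.
\end{align}
Then $|Y'|\ge(1-\epsilon)a$. By \eqref{eq:assume} and $L\ge2/\epsilon^2$, we also have
\begin{align}\label{eq:few}
m(|A_1|+k)\le\epsilon a.
\end{align}

\emph{Step 4: Seeds from the previous scale.} Start with $A_0=\emptyset$. While $Y'$ has a node outside $Y_{j-1}(A_1\cup A_0)$, add one such node to $A_0$. At the end, put $\phi=F_{T_{j-1}}(A_1\cup A_0)$. Each addition gained at least $m$, so $m|A_0|\le\phi$. Since $Y'\subseteq Y_{j-1}(A_1\cup A_0)$, property $(\mathsf P_{j-1})$ and \eqref{eq:few} give
\begin{align}
(1-\epsilon)a\le(1+1/\ell)^{j-1}\big((1+\epsilon)\phi+\epsilon^2a\big).
\end{align}
Therefore,
\begin{align}\label{eq:phi}
a\le(1+4\epsilon)(1+1/\ell)^{j-1}\phi\le3\phi.
\end{align}

\emph{Step 5: Trading seeds for time.} Let $A_0^p$ contain each node of $A_0$ independently with probability $p$, and let $G_t(p)=\E F_t(A_1\cup A_0^p)$. This function is nondecreasing in $t$ and in $p$. We claim that
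\begin{align}\label{eq:halve}
G_{s_r}(2^{-r})\ge(1-r\epsilon)\phi,\qquad0\le r\le r_*.
\end{align}
This is clear if $r=0$ or $A_0=\emptyset$. Otherwise $\phi\ge m$. Suppose that \eqref{eq:halve} holds for some $r<r_*$ and fails for $r+1$. Put $p=2^{-r-1}$. Then $G_t(2p)-G_t(p)\ge\epsilon\phi$ for every $t\in[s_r,s_{r+1}]$.

Fix such a $t$. For $y\in A_0^p$, define its \emph{private part}
\begin{align}
B_y=R_t(y)\setminus R_t\big(S\cup A_1\cup(A_0^p\setminus\{y\})\big).
\end{align}
If $d_z$ is the number of $y\in A_0$ with $z\in R_t(y)$, then
\begin{align}
G_t(p)=F_t(A_1)+\sum_{z\notin R_t(S\cup A_1)}\big(1-(1-p)^{d_z}\big).
\end{align}
Thus $G_t$ is concave, and
\begin{align}\label{eq:private}
\E\sum_{y\in A_0^p}|B_y|=pG_t'(p)\ge\epsilon\phi.
\end{align}

Condition on $A_0^p$. The private parts are disjoint, and $B_y\subseteq C_y$. Step 1, applied to $w_t$, gives an available pair $(i,\tau)$ and a doubly stochastic $Q$ satisfying \eqref{eq:cuts}. Now keep each node of $A_0^p$ with probability $1/2$. The result has the law of $A_0^{p/2}$. Let $U=R_t(S\cup A_1\cup A_0^{p/2})$.

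If $z\in B_y$ and $z'\notin B_y$, then $U$ contains exactly one of $z,z'$ with probability at least $1/4$. Indeed, $z\in U$ exactly when $y$ is kept. If $z'\in R_t(S\cup A_1)$, it suffices to drop $y$. If $z'$ is reached from another seed $y'\in A_0^p$, it suffices to drop $y$ and keep $y'$. In the remaining case no seed reaches $z'$, and it suffices to keep $y$.

Since $Q$ is doubly stochastic, $Q(U,U^c)=Q(U^c,U)$. It follows that
\begin{align}
\E[\partial_QU\mid A_0^p]\ge\frac18\sum_{y\in A_0^p}\partial_QB_y.
\end{align}
Together with \eqref{eq:cuts} and \eqref{eq:private}, this gives $\E\,b_t(U)\ge c\epsilon\phi/(\Lambda\ell^2)$.

Now average \eqref{eq:allA} over the seed set $A_1\cup A_0^{p/2}$. The left side is at least
\begin{align}
\frac H2\cdot\frac{c\epsilon\phi}{\Lambda\ell^2}=\frac c2\,\ell^4\phi.
\end{align}
On the right side, $G_{s_{r+1}}(p/2)\le G_{s_{r+1}}(p)<\phi$. By \eqref{eq:few} and \eqref{eq:phi}, we also have $m(|A_1|+|A_0|+k+1)\le3\phi$. The right side is thus at most $C\ell^3\phi$. This is a contradiction for large $n$, and \eqref{eq:halve} follows.

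\emph{Step 6: Conclusion.} Take $r=r_*$ in \eqref{eq:halve}. By \eqref{eq:sub},
\begin{align}
(1-r_*\epsilon)\phi&\le F_T(A)+M|A'|+2^{-r_*}M|A_0|\notag\\
&\le F_T(A)+10\epsilon\phi.
\end{align}
Since $(r_*+10)\epsilon\le\ell^{-2}$, substituting into \eqref{eq:phi} gives $a\le(1+1/\ell)^jF_T(A)$. This proves \eqref{eq:P} for every $A$.
\end{Proof}

\end{document}
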